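# On a short disproof of Roverato's $\mathcal G$-Wishart conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roverato conjectured that a $\mathcal G$-Wishart normalising constant depends on its scale matrix only through two explicit determinants. Wong, Moffa and Kuipers refuted this by Fourier analysis: the conjecture would make a known estimate for ratios of such constants exact, and that estimate is not exact for the cycle of length 4. In this note, we obtain both facts from a Schur complement and the inequality $\cosh\ge1$, without evaluating any normalising constant. The same argument shows that the conjecture fails for every non-chordal graph and every shape parameter.

## 1. Introduction

Bayesian comparison of Gaussian graphical models under the conjugate prior rests on the *$\mathcal G$-Wishart normalising constant*

$$
\mathscr C_{\mathcal G}(\delta,D)=\int_{\mathbb S^n_{++}(\mathcal G)}\det(K)^{\frac{\delta-2}{2}}\,\mathrm e^{-\frac12\operatorname{tr}(KD)}\,\mathrm dK. \tag{1}
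$$

Here $\mathcal G$ is a graph on the vertices $v_1,\dots,v_n$, $\delta>0$, and $D$ is a real symmetric positive definite matrix. The cone $\mathbb S^n_{++}(\mathcal G)$ consists of the positive definite matrices $K=(k_{\mu\nu})$ with $k_{\mu\nu}=0$ for distinct non-adjacent $v_\mu,v_\nu$, and $\mathrm dK$ is Lebesgue measure on the remaining, *free*, entries with $\mu\le\nu$.

The integral has a product formula when $\mathcal G$ is *chordal*, that is, has no induced cycle of length at least 4 [2]. Other graphs are much harder [1, 8, 9], and so approximations are in common use. If $\mathcal G-e$ is obtained by deleting an edge $e$ whose ends have $s$ common neighbours, the estimate of Mohammadi, Massam and Letac [5] is

$$
\frac{\mathscr C_{\mathcal G-e}(\delta,I_n)}{\mathscr C_{\mathcal G}(\delta,I_n)}\approx\frac{\Gamma\left(\frac{\delta+s}{2}\right)}{2\sqrt\pi\,\Gamma\left(\frac{\delta+s+1}{2}\right)}. \tag{2}
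$$

For the dependence on $D$, Roverato [7] proposed that an identity valid for chordal graphs extends to all graphs. It involves the PD-completion $D^{\mathcal G}$ and the Isserlis matrix $\operatorname{Iss}_{\mathcal G}$, both recalled in Section 2.

**Conjecture 1 (Roverato).** *All $\mathcal G$, $\delta$ and $D$ as above satisfy*

$$
\frac{\mathscr C_{\mathcal G}(\delta,D)}{\mathscr C_{\mathcal G}(\delta,I_n)}=2^{\frac n2}\det(\operatorname{Iss}_{\mathcal G}(D^{\mathcal G}))^{-\frac12}\det(D^{\mathcal G})^{-\frac{\delta-2}{2}}.
$$

Wong, Moffa and Kuipers [10] showed that the conjecture for a graph makes (2) exact for each of its edges, and hence that it is false for the 4-cycle. Their proof rewrites the Isserlis determinant in terms of the missing edges, continues the conjecture analytically to complex scale matrices, and applies the Fourier representation of [9]. It then compares the outcome with the exact constant of the 4-cycle from [8].

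In this note, we give a direct proof that needs none of these steps. Label the vertices so that $e=\{v_1,v_2\}$, and let $D_t$ be the identity matrix with its $(1,2)$ and $(2,1)$ entries replaced by $t$. We show that *for every graph $\mathcal G$, edge $e$, $\delta>0$ and $0<|t|<1$, the following are equivalent:*

- **(a)** *the identity in Conjecture 1 holds at $D=D_t$;*
- **(b)** *the estimate (2) is exact;*
- **(c)** *the edge $e$ lies on no induced cycle of length at least 4.*

This contains both the implication and the counterexample of [10]. The proof occupies Sections 2–4. Section 5, which the proof does not use, treats the large-$\delta$ behaviour also discussed in [10].

Several ingredients have precedents. The matrices $D_t$ are real counterparts of the complex matrices used in [10]. Passing to the Schur complement on a clique is a standard device for the $\mathcal G$-Wishart distribution [6, 7]. Separating the common neighbours from the other vertices is an idea of [5], where it is carried out in Cholesky coordinates to bound the error in (2); our Equation (8) is a variant of the representation found there. What we add is that the variable responsible for that error also measures the error in Conjecture 1.

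## 2. A one-parameter form of the conjecture

We begin with the definitions. The *PD-completion* $D^{\mathcal G}$ is the unique positive definite matrix that matches $D$ in the free positions and has its inverse in $\mathbb S^n_{++}(\mathcal G)$ [3]. The *Isserlis matrix* $\operatorname{Iss}_{\mathcal G}(D)$ has rows and columns indexed by the free positions. Its entry at $((\mu,\nu),(\mu',\nu'))$ is $d_{\mu\mu'}d_{\nu\nu'}+d_{\mu\nu'}d_{\nu\mu'}$.

As the conjecture presupposes, the integral (1) is finite. For $D=I_n$, the Cholesky coordinates of [1] bound it by a product of Gaussian and gamma integrals that converge for $\delta>0$. The general case follows by bounding $D$ below by a multiple of $I_n$.

Now let $|t|<1$. The only off-diagonal entries of $D_t^{-1}$ that can be non-zero are those of $e$, so $D_t^{\mathcal G}=D_t$, with determinant $1-t^2$. An entry of $\operatorname{Iss}_{\mathcal G}(D_t)$ vanishes unless its two positions coincide once the labels 1 and 2 are identified. The matrix is therefore block diagonal, with the following blocks.

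- The positions $(1,1),(2,2),(1,2)$ give the block
$$
\begin{pmatrix}2&2t^2&2t\\2t^2&2&2t\\2t&2t&1+t^2\end{pmatrix},
$$
with determinant $4(1-t^2)^3$.
- For each common neighbour $v_\mu$, the positions $(1,\mu),(2,\mu)$ give the block $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$.
- Each of the other $n-2$ diagonal positions gives the scalar 2, and each remaining edge gives the scalar 1.

Hence $\det\operatorname{Iss}_{\mathcal G}(D_t)=2^n(1-t^2)^{s+3}$. Writing $r=\frac{\delta+s}{2}$, the conjecture at $D_t$ reads

$$
\frac{\mathscr C_{\mathcal G}(\delta,D_t)}{\mathscr C_{\mathcal G}(\delta,I_n)}=(1-t^2)^{-r-\frac12}. \tag{3}
$$

## 3. The conjecture forces the ratio estimate

We now find the exact correction factors in (2) and (3). All integrands are non-negative, so we may integrate in any order.

Let $S$ be the set of common neighbours of $v_1$ and $v_2$, and let $R$ be the set of vertices outside $e\cup S$. With the vertices in the order $e,S,R$, write

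$$
K=\begin{pmatrix}M+BA^{-1}B^{\mathsf T}&B\\B^{\mathsf T}&A\end{pmatrix},\qquad M=\begin{pmatrix}V&U\\U^{\mathsf T}&N\end{pmatrix},
$$

where $V$, $N$ and $A$ are indexed by $e$, $S$ and $R$ respectively, and empty blocks are omitted. Then $K$ is positive definite exactly when $A$ and the Schur complement $M$ are, and $\det K=\det A\det M$.

Let $\xi$ collect the free entries of $K$ that lie in $A$, in $B$, or in the $S\times S$ block. It determines $A$, $B$ and $N$, and ranges over the open set $\Omega$ on which $A$ and $N$ are positive definite. The entries of $K$ in the $e\times e$ and $e\times S$ blocks are all free, because $v_1$ and $v_2$ are adjacent to each other and to all of $S$. For fixed $\xi$, these entries are translates of those of $V$ and $U$. Thus $\mathrm dK=\mathrm d\xi\,\mathrm dV\,\mathrm dU$, the difference $\operatorname{tr}K-\operatorname{tr}V$ depends only on $\xi$, and

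$$
k_{12}=x+y,\qquad\text{where }x=V_{12},\quad y=y(\xi)=(BA^{-1}B^{\mathsf T})_{12}. \tag{4}
$$

Keeping $\xi$ and $x$ fixed, we integrate $\det(K)^{\frac{\delta-2}{2}}\mathrm e^{-\frac12\operatorname{tr}K}$ over the other variables. First substitute $U=V^{1/2}Z$, with Jacobian $\det(V)^{s/2}$. Then $M$ is congruent, through $\operatorname{diag}(V^{1/2},I_s)$, to the matrix $\left(\begin{smallmatrix}I_2&Z\\Z^{\mathsf T}&N\end{smallmatrix}\right)$, which does not involve $V$. Integrating over $Z$ therefore leaves a positive function of $\xi$ times

$$
\det(V)^{r-1}\mathrm e^{-\frac12\operatorname{tr}V}.
$$

Next put $V_{11}=a$ and $V_{22}=b+x^2/a$, so that $a,b>0$ and $\det V=ab$. The integral over $b$ is a constant. We are left with a product $w(\xi)f(x)$, where $w>0$ on $\Omega$ and

$$
f(x)=\int_0^\infty a^{r-1}\mathrm e^{-\frac a2-\frac{x^2}{2a}}\,\mathrm da. \tag{5}
$$

The function $f$ is even and has a strict maximum $f(0)=2^r\Gamma(r)$. Carrying out the Gaussian integral in $x$ first gives

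$$
\begin{aligned}
\int_{\mathbb R}\mathrm e^{-tx}f(x)\,\mathrm dx&=\sqrt{2\pi}\int_0^\infty a^{r-\frac12}\mathrm e^{-\frac a2(1-t^2)}\,\mathrm da\\
&=2^{r+1}\sqrt\pi\,\Gamma\left(r+\tfrac12\right)(1-t^2)^{-r-\frac12}.
\end{aligned} \tag{6}
$$

Replacing $I_n$ by $D_t$ in (1) multiplies the integrand by $\mathrm e^{-tk_{12}}=\mathrm e^{-tx}\mathrm e^{-ty}$. Deleting $e$ instead fixes $k_{12}=0$, that is, $x=-y$. Consequently

$$
\begin{aligned}
\mathscr C_{\mathcal G}(\delta,D_t)&=\int_{\mathbb R}\mathrm e^{-tx}f(x)\,\mathrm dx\int_\Omega\mathrm e^{-ty}w(\xi)\,\mathrm d\xi,\\
\mathscr C_{\mathcal G-e}(\delta,I_n)&=\int_\Omega f(y)\,w(\xi)\,\mathrm d\xi.
\end{aligned}
$$

The case $t=0$ shows that $w$ is integrable. Let $\mathbb E$ denote expectation under the probability density proportional to $w$. Changing the signs of the first row and column of $K$ shows that $\mathscr C_{\mathcal G}(\delta,D_t)$ is even in $t$, so $\mathrm e^{-ty}$ may be replaced by $\cosh(ty)$. Dividing by $\mathscr C_{\mathcal G}(\delta,I_n)$ and using (6), we obtain

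$$
\frac{\mathscr C_{\mathcal G}(\delta,D_t)}{\mathscr C_{\mathcal G}(\delta,I_n)}=(1-t^2)^{-r-\frac12}\;\mathbb E[\cosh(ty)], \tag{7}
$$

$$
\frac{\mathscr C_{\mathcal G-e}(\delta,I_n)}{\mathscr C_{\mathcal G}(\delta,I_n)}=\frac{\Gamma(r)}{2\sqrt\pi\,\Gamma\left(r+\frac12\right)}\;\mathbb E\left[\frac{f(y)}{f(0)}\right]. \tag{8}
$$

These are (3) and (2), each with one extra factor. The factor in (7) is at least 1 and the factor in (8) is at most 1. For $t\ne0$, each equals 1 precisely when $y=0$ almost surely. Since $y$ is continuous and $w>0$ on the open set $\Omega$, this means that $y$ vanishes identically.

To summarise, (a) and (b) are both equivalent to $y\equiv0$. In particular, Conjecture 1 for a graph makes (2) exact for each of its edges.

## 4. Counterexamples

For the 4-cycle $v_1v_2v_3v_4$, the set $S$ is empty and $R=\{v_3,v_4\}$. Equation (4) gives

$$
y=-\frac{k_{14}k_{34}k_{23}}{k_{33}k_{44}-k_{34}^2},
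$$

which is not identically zero. Conjecture 1 is therefore false.

More generally, suppose that $e$ lies on an induced cycle of length at least 4. No other vertex of that cycle is adjacent to both $v_1$ and $v_2$, so the rest of the cycle is a path from $v_1$ to $v_2$ through $R$. Let $P$ be the adjacency matrix of $\mathcal G$, and take $K=I_n-\varepsilon P$ with $0<\varepsilon<1/n$, which lies in $\mathbb S^n_{++}(\mathcal G)$. Expanding $A^{-1}$ as a geometric series gives

$$
y=\sum_{\ell\ge2}p_\ell\,\varepsilon^\ell>0,
$$

where $p_\ell$ counts the walks of length $\ell$ from $v_1$ to $v_2$ with all interior vertices in $R$.

Conversely, suppose that $y\not\equiv0$. The matrix $A^{-1}$ is block diagonal over the components of the subgraph induced on $R$. By (4), one of these components must contain both a neighbour of $v_1$ and a neighbour of $v_2$. Take a shortest path in $\mathcal G-e$ from $v_1$ to $v_2$ with all interior vertices in $R$. It has length at least 3, because $R$ contains no common neighbour, and together with $e$ it forms an induced cycle.

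Thus (c) is also equivalent to $y\equiv0$, which completes the proof that (a), (b) and (c) are equivalent. When they fail, (7) and (8) show that the conjectured value at $D_t$ is strictly too small and the estimate (2) is strictly too large.

## 5. The conjecture as a Laplace approximation

A formal saddle-point expansion of a Fourier integral is used in [10] to explain why the conjecture is nevertheless accurate for large $\delta$. This can also be seen by applying Laplace's method directly to (1), an approach used for these constants in [4].

Fix $\mathcal G$, with $m$ edges, and $D$. Put $\Sigma=D^{\mathcal G}$ and $\beta=\frac{\delta-2}{2}>0$. On the cone we have $\operatorname{tr}(KD)=\operatorname{tr}(K\Sigma)$, so the substitution $K=2\beta X$ gives

$$
\mathscr C_{\mathcal G}(\delta,D)=(2\beta)^{n\beta+n+m}\int_{\mathbb S^n_{++}(\mathcal G)}\mathrm e^{\beta g(X)}\,\mathrm dX,\qquad g(X)=\log\det X-\operatorname{tr}(X\Sigma).
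$$

For symmetric $H$ with the zero pattern of $\mathcal G$, write $\tau_j=\operatorname{tr}((\Sigma H)^j)$. The point $\Sigma^{-1}$ lies in the cone, and

$$
g(\Sigma^{-1}+H)=-\log\det\Sigma-n-\frac{\tau_2}{2}+\frac{\tau_3}{3}-\frac{\tau_4}{4}+O(\|H\|^5).
$$

Expanding the trace gives $\tau_2=\frac12u^{\mathsf T}\operatorname{Iss}_{\mathcal G}(\Sigma)u$, where $u$ lists $h_{\mu\mu}$ for the vertices and $2h_{\mu\nu}$ for the edges.

The function $g$ is smooth and concave, with a non-degenerate maximum at $\Sigma^{-1}$. By concavity, the region outside any neighbourhood of this point contributes an exponentially small fraction of the integral. Under these conditions, Laplace's method [11, Chapter IX] gives an asymptotic series in $\beta^{-1}$ by termwise Gaussian integration. Its leading term is $\det(\Sigma)^{-\beta}\det(\operatorname{Iss}_{\mathcal G}(\Sigma))^{-1/2}$ times a factor independent of $D$, and its first relative correction is $\kappa(D)/\beta$, where

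$$
\kappa(D)=\frac{\int\left(\frac1{18}\tau_3^2-\frac14\tau_4\right)\mathrm e^{-\tau_2/2}\,\mathrm dH}{\int\mathrm e^{-\tau_2/2}\,\mathrm dH}.
$$

Dividing by the same expansion for $I_n$ yields, as $\beta\to\infty$,

$$
\frac{\mathscr C_{\mathcal G}(\delta,D)}{\mathscr C_{\mathcal G}(\delta,I_n)}=\frac{2^{\frac n2}\det(\Sigma)^{-\beta}}{\det(\operatorname{Iss}_{\mathcal G}(\Sigma))^{\frac12}}\left(1+\frac{\kappa(D)-\kappa(I_n)}{\beta}+O(\beta^{-2})\right).
$$

The prefactor is the value in Conjecture 1. The correction is a Gaussian moment over the vertices and edges of $\mathcal G$, whereas the one in [10] is taken over the missing edges.

## 6. Conclusions

The errors in Roverato's formula at $D_t$ and in the ratio estimate (2) both come from the single Schur complement term $y$. This term vanishes identically exactly when the edge lies on no induced cycle of length at least 4. Every non-chordal graph has an edge on such a cycle, and so violates the conjecture for every $\delta>0$, at real scale matrices arbitrarily close to the identity. Combined with the known chordal case [2, 7], this shows that for each fixed $\delta>0$, Roverato's identity holds for all $D$ if and only if the graph is chordal.
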